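# The Exact Cost of a Fixed Dispersion in High-Dimensional Count Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Forests for counts choose splits by a Poisson or Negative Binomial deviance, often with one dispersion value for all nodes. We determine the cost of this choice for trees with no minimum child size. The model is a sparse count regression with independent uniform predictors, dimension $p$ polynomial in $n$, and a weak signal whose best split has log-likelihood gain $\gamma\log p$. Each criterion has an explicit constant $\kappa$. It equals 1 for the correct deviance, lies in $(1,\infty)$ for a wrong finite dispersion, and is infinite for squared error.

A full-sample tree that examines all coordinates finds an active variable at the root if $\gamma>\kappa$. If $1<\gamma<\kappa$ and $p^{1-\gamma/\kappa}$ is polynomially smaller than $n$, it first makes $p^{1-\gamma/\kappa+o(1)}$ splits on noise. No choice of mtry lowers this exponent. For a step signal, full-sample forests of subpolynomial depth and size need exactly $\kappa$ times the sample size that is necessary to identify the active variable. Under the bootstrap, the lower bound holds with $\kappa=\infty$ even for the correct deviance. Finally, an intercept-only dispersion estimate pooled over two strata can have arbitrarily large $\kappa$.

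**Keywords:** count regression; Random Forest; overdispersion; end-cut preference; large deviations; lower bounds

**MSC:** 62G08; 62G20; 60F10

## 1. Introduction

Count responses are often recorded with many predictors, of which only a few matter. Olaniran et al. [1] adapt the Random Forest [2] to this setting by splitting on a Poisson or Negative Binomial (NB) deviance. The NB dispersion is estimated once, from an intercept-only model, and is then used at every node.

Their analysis leaves two quantities undetermined. The first is the advantage of deviance over squared error. Proposition 2 of [1] compares second-order expansions of the two gains, which differ by a factor involving the variance at the parent mean. That mean is common to all splits of a node, so the expansions rank the splits identically. The second is the cost of a misspecified dispersion, which is raised in Remark 2 of [1].

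Existing theory does not supply these quantities. High-dimensional guarantees for squared-error trees [3–5] control noise gains only up to constants or logarithmic factors, and Bourel [6] establishes consistency for Bregman trees. The preference of trees for end cuts is classical [7,8] and yields pointwise lower bounds [9]; it also persists under weak signals [5]. Other lower bounds arise from hidden interactions [10], perfect separation by noise at fixed sample size [11], or bounded node sizes [12]. These results do not compare count criteria.

Two earlier ideas are used here. Maximal standardized increments of a random walk are governed by the largest ratio of a quadratic to the Cramér rate function [13–15]. Our constant $\kappa$ is the analogous ratio for a deviance, and its minimization by the true likelihood parallels Hoeffding's optimality theorem [16]. Coupling a tree path with one that ignores the active variables, and then using symmetry, follows Tan et al. [10].

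The objective of this study is to obtain both quantities exactly. The root split does not settle the question, because a tree can use up its spurious end cuts and recover. We therefore follow the tree to polynomial depth. Theorem 1 bounds the depth of recovery from below for every mtry, and Theorem 2 attains the bound for full-sample trees. Section 2.3 converts these results into sample sizes and applies them to the intercept-only estimate.

## 2. Mathematical Foundation

### 2.1. Model Specification and Splitting Criteria

Let $\mathrm{NB}(u,\theta)$ have mean $u$ and variance $V(u)=u+u^2/\theta$, where $\theta=\infty$ denotes the Poisson law. Fix $\mu>0$, $\theta\in(0,\infty]$ and $\gamma>0$, and put $\sigma^2=V(\mu)$. The observations $(X_i,Y_i)$, $i\le n$, are i.i.d. and satisfy the following conditions.

- **(B1) Design:** $X_i$ is uniform on $[0,1]^p$, and $\log p/\log n\to a\in(0,\infty)$.
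- **(B2) Sparsity:** $Y_i\mid X_i\sim\mathrm{NB}(\mu_0(X_i),\theta)$, where $\mu_0(x)=\mu+\varepsilon h(x_S)$. The active set $S$ has fixed size $s$, and $h$ is a fixed bounded function with $\int h=0$.
- **(B3) Signal strength:** With $H_j(t)=\int h\,\mathbf 1\{x_j\le t\}\,dx$,
$$\max_{j\in S}\sup_{0<t<1}\frac{H_j(t)^2}{t(1-t)}=1,\qquad \frac{n\varepsilon^2}{2\sigma^2}=\gamma\log p .$$

The first equation is a normalization, available whenever $h$ has a nonzero marginal effect.

A criterion is specified by a working variance $W$. The NB deviance with working dispersion $\vartheta\in(0,\infty]$ has $W(u)=u+u^2/\vartheta$, and squared error has $W\equiv1$. Define
$$d(u,v)=\frac{W(\mu)}{V(\mu)}\int_v^u\frac{u-t}{W(t)}\,dt,\qquad I(u)=\int_\mu^u\frac{u-t}{V(t)}\,dt .$$
The constant in front of $d$ does not affect the tree. The function $I$ is the Cramér rate function of $\mathrm{NB}(\mu,\theta)$ and equals $\mathrm{KL}(\mathrm{NB}(u,\theta)\,\|\,\mathrm{NB}(\mu,\theta))$.

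Observation $i$ has multiplicity $w_i$. A node $A$ has total weight $w(A)$ and weighted mean response $\bar y_A$. A cut into $A^-$ and $A^+$ has gain
$$\Delta=w(A^-)\,d(\bar y_{A^-},\bar y_A)+w(A^+)\,d(\bar y_{A^+},\bar y_A).$$
When the three means tend to $\mu$, every criterion satisfies
$$\Delta=(1+o(1))\frac{U^2}{2\sigma^2}\Big(\frac1{w(A^-)}+\frac1{w(A^+)}\Big),\qquad U=\sum_{i\in A^-}w_i(Y_i-\bar y_A). \tag{1}$$

**Definition 1** (Cost of a criterion). Let $\kappa=\sup\{d(u,\mu)/I(u):u\ge0,\ u\ne\mu\}$.

**Proposition 1** (Closed form). *Let $\psi(x)=(1+1/x)\log(1+x)$, with $\psi(0)=1$ and $\psi(\infty)=\infty$. For the NB deviance,*
$$\kappa=\begin{cases}\psi(\mu/\vartheta)/\psi(\mu/\theta),&\vartheta<\theta,\\ 1,&\vartheta=\theta,\\ \psi(\vartheta/\mu)/\psi(\theta/\mu),&\vartheta>\theta.\end{cases}$$
*Thus $\kappa>1$ whenever $\vartheta\ne\theta$. For squared error, and for Poisson deviance with $\theta<\infty$, we have $\kappa=\infty$.*

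**Proof.** Up to a constant factor, $d(u,\mu)/I(u)$ is the average of $V(t)/W(t)$ between $\mu$ and $u$, with weight $|u-t|/V(t)$. These weights increase with $u$ in likelihood-ratio order. The function $V/W$ decreases if $\vartheta<\theta$ and increases if $\vartheta>\theta$. The supremum is therefore reached at $u=0$ or as $u\to\infty$, respectively. Integration gives
$$\sigma^2d(0,\mu)=\mu^2\psi(\mu/\vartheta),\qquad \lim_{u\to\infty}\sigma^2d(u,\mu)/u=\mu\,\psi(\vartheta/\mu).$$
The same formulas hold for $I$ with $\theta$ in place of $\vartheta$, and $\psi$ is strictly increasing. For squared error, $d(u,\mu)\asymp u^2$ while $I(u)=O(u\log u)$. $\square$

### 2.2. Theoretical Properties

#### 2.2.1. Forest Construction

A *full-sample* tree has $w_i\equiv1$, as in Section 2.2.2 of [1]. A *bootstrap* tree uses the multiplicities of $n$ draws with replacement, as in Algorithm 1 of [1]. Observations of weight zero are dropped.

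At each node, $m=\mathrm{mtry}$ candidate coordinates are drawn uniformly without replacement. The cut of largest gain is made at the midpoint between adjacent values. Ties are broken by independent uniform priorities attached to each coordinate and bipartition. Growth continues until each leaf has one observation, so stopping rules and pruning give subtrees. A forest averages the leaf means of $B$ trees.

**Definition 2** (Discovery depth). Follow an independent uniform test point down the tree. Let $\tau$ be the number of cuts preceding the first cut on an active coordinate, with $\tau=\infty$ if there is none.

This is a pathwise version of minimal depth [17]. Prediction error is measured on the scale of the signal:
$$\mathcal L(\hat\mu)=\int\min\{|\hat\mu-\mu_0|/\varepsilon,\,1\}\,dx .$$
The best constant predictor has loss $\mathcal L_0=\inf_z\int\min\{|z-h|,1\}>0$.

#### 2.2.2. Conventions

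Write $\ell=\log n$ and $L=\log p$. Positive constants $c,C,\delta$ may change between occurrences and do not depend on $n$ or $m$. "With high probability" (w.h.p.) means with probability $1-O(n^{-\delta})$.

Let $P$ be the limiting law of $(w_i,Y_i)$. Under $P$, the response is $\mathrm{NB}(\mu,\theta)$. The weight is independent of it and is either 1 or Poisson(1) conditioned to be positive. Consider the list of functions
$$w,\quad wY,\quad wY^2,\quad w^2(1+Y^2),$$
together with the indicators of finitely many values of $(w,Y)$, specified in Lemma 3. A set of observations is *typical* if it has at least $n/(4\ell^2)$ members and its average of each listed function is within $1/\ell$ of the expectation under $P$.

By standard tail bounds and Chebyshev's inequality, the following hold w.h.p.:

- $\max w_i\le\ell$, $\max Y_i\le C\ell$, and $|\bar Y-\mu|\le n^{-1/4}$.
- At least $n/2$ observations are retained, and their listed averages are within $\ell^{-2}$ of the limits.

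We work on this event.

Given the responses and weights, the rows $X_i$ are independent. The inactive columns are uniform and independent of the active ones. Since the score for the mean is $(y-u)/V(u)$, the conditional density of $X_{i,S}$ is
$$f_i(x_S)=1+\varepsilon h(x_S)(Y_i-\mu)/\sigma^2+O(\varepsilon^2\ell^2). \tag{2}$$

Put $\mathcal I=[\ell^{-2},1-\ell^{-2}]$. A cut is *interior* if some threshold in $\mathcal I$ induces its bipartition. It is an *edge cut* if some threshold outside $\mathcal I$ does.

**Lemma 1** (Gains on active coordinates). *Consider a nested family of typical sets that, given the responses and weights, is independent of the active columns. Fix $\xi>0$. W.h.p., for every member $A$, every $j\in S$ and every $t\in\mathcal I$, the cut $\{x_j\le t\}$ satisfies*
$$\left|\sqrt{\Delta/L}-\sqrt{\gamma\,\frac{w(A)}n\,\frac{H_j(t)^2}{t(1-t)}}\right|\le\xi .$$

**Proof.** Condition on the family, responses and weights. For $k=0,1$, let
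$$M_k(A,t)=\sum_{i\in A}w_iY_i^k\big(\mathbf 1\{X_{ij}\le t\}-\mathbb P(X_{ij}\le t)\big),\qquad v=w(A)t(1-t).$$
The summands are $O(\ell^2)$, the variance is at most $Cv$, and $v\ge cn\ell^{-4}$.

Round $t$ to a multiple of $\ell^{-12}$. Group the sets by cardinality into bins of width $n\ell^{-12}$, and replace each set by the smallest in its bin. There are $O(\ell^{24})$ rounded pairs. For any fixed $\xi'>0$, Bernstein's inequality gives $|M_k|\le\xi'\sqrt{vL}$ at all of them w.h.p.

Each rounding error has variance at most $Cn\ell^{-8}$. A union bound over the family and over thresholds in $n^{-1}\mathbb Z$ bounds these errors by $C\sqrt{n\ell^{-7}}=o(\sqrt v)$. Between consecutive such thresholds there are w.h.p. only $O(\ell)$ observations. Hence $|M_k|\le2\xi'\sqrt{vL}$ for all $A$ and $t$.

By (2) and typicality, the two children have weights $(1+o(1))t\,w(A)$ and $(1+o(1))(1-t)w(A)$, and
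$$U=(1+o(1))\,\varepsilon H_j(t)w(A)+M_1-\bar y_AM_0+O(\ell^3). \tag{3}$$
Substitute into (1), use (B3), and take $\xi'$ small. $\square$

#### 2.2.3. Lower Bound on the Discovery Depth

Fix $0<b<\min\{a,1\}$, put $D=\lfloor n^b\rfloor+1$, and suppose $m>s$. Attach an independent candidate set and priorities to every subset of the sample. The *shadow tree* uses this randomness but ignores active candidates. The *shadow path* consists of the first $D$ nodes visited by the test point in that tree, or all of them if there are fewer. Given the responses and weights, it is independent of the active columns.

An active cut *wins* at a node of this path if its coordinate is a candidate and it beats every inactive candidate cut. Thus $\tau\le n^b$ exactly when some active cut wins. Call a node *large* if its box has volume at least $\ell^{-2}$, and *small* otherwise.

Let $f$ be 1 or a listed function. W.h.p., every box $A$ with at most $D$ constraints, all on inactive coordinates, satisfies
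$$\Big|\sum_{i\in A}f(w_i,Y_i)-\operatorname{vol}(A)\sum_i f(w_i,Y_i)\Big|\le C\ell^4\sqrt{nD\ell}\le n^{1-\delta}. \tag{4}$$
To see this, apply Hoeffding's inequality to the $e^{CD\ell}$ boxes with thresholds in $n^{-1}\mathbb Z$. Every other box lies between two of them whose volumes differ by at most $D/n$. By (4), large nodes are typical, and small nodes satisfy $\sum_{i\in A}(1+Y_i^2)\le Cn/\ell^2$.

**Lemma 2** (No selection by chance). *W.h.p., no active cut wins at a small node, and no active edge cut wins at any node.*

**Proof.** Let $E$ be the event that such a cut wins. Let $\mathbb P_0$ be the law obtained by replacing the active columns with independent uniform columns. Under $\mathbb P_0$ all coordinates are exchangeable, so
$$\mathbb P_0(E)\le\mathbb P_0(\tau<D)\le sD/p .$$

Condition on everything except the active columns, and assume (4). Let $A^*$ be the first small node of the shadow path, or the empty set if there is none. Set $Z_i=X_{i,S}$ if $i\in A^*$ or $X_{i,S}\notin\mathcal I^s$. Otherwise let $Z_i$ be a blank symbol. The $Z_i$ are independent and determine $E$.

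By (2), $|f_i-1|\le C\varepsilon(1+Y_i)$. The $\chi^2$ divergence of the law of $Z_i$ from its law under $\mathbb P_0$ is therefore at most $C\varepsilon^2(1+Y_i^2)$ for $i\in A^*$. It is at most $C\varepsilon^2(1+Y_i^2)\ell^{-2}$ for other $i$. These bounds sum to $O(n\varepsilon^2\ell^{-2})=o(1)$.

The joint likelihood ratio thus has second moment at most 2. The Cauchy–Schwarz and Jensen inequalities give
$$\mathbb P(E)\le\sqrt{2sD/p}+O(n^{-\delta}).\qquad\square$$

Put $\bar\kappa=\kappa$ for full-sample trees and $\bar\kappa=\infty$ for bootstrap trees.

**Lemma 3** (Persistence of noise gains). *Let $\gamma_1>0$ and $\zeta>\gamma_1/\bar\kappa$. Suppose that $b<a(1-\zeta)$ and $m\ge\ell^2p^\zeta$. W.h.p., every large node of the shadow path has an inactive candidate cut with gain at least $\gamma_1L$.*

**Proof.** We first find a finitely supported law $Q$ of $(w,Y)$ such that
$$\frac{g_Q}{\mathrm{KL}(Q\|P)}>\frac{\gamma_1}{\zeta},\qquad g_Q=\mathbb E_Q[w]\;d\Big(\frac{\mathbb E_Q[wY]}{\mathbb E_Q[w]},\mu\Big).$$
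For the full sample, choose $u$ with $d(u,\mu)/I(u)>\gamma_1/\zeta$ and truncate $\mathrm{NB}(u,\theta)$ sufficiently far out. For the bootstrap, take the point mass at $(y,y)$ with $y$ large. Then $g_Q\ge cy^2$ and $\mathrm{KL}(Q\|P)=O(y\log y)$. The indicators in the definition of typicality are those of the support of $Q$.

Let $k=\lfloor\zeta'L/\mathrm{KL}(Q\|P)\rfloor$, with $\zeta'$ slightly below $\zeta$. Fix an empirical distribution on $k$ points, supported within the support of $Q$ and within $O(1/k)$ of it. Order a typical set uniformly at random. By Stirling's formula, its first $k$ members have this distribution with probability
$$\exp\{-k\,\mathrm{KL}(Q\|P)-O(\log k)\}\ge p^{-\zeta}.$$
Cutting them off has gain at least $k(g_Q-o(1))\ge\gamma_1L$.

The observations in a shadow node are specified by at most $D$ comparisons with entries of inactive columns. There are at most $e^{CD\ell}$ such descriptions. Fix one, and condition on the columns it mentions. If the resulting set is typical, then at least $p/2$ other inactive columns independently offer the required gain, each with probability at least $p^{-\zeta}$. Fewer than $p^{1-\zeta}/4$ do so with probability at most $\exp(-p^{1-\zeta}/16)$.

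Since $p^{1-\zeta}\gg D\ell$, a union bound covers all descriptions. At each visited node, the fresh candidate set misses all these columns with probability at most $e^{-mp^{-\zeta}/4}\le e^{-\ell^2/4}$. $\square$

**Theorem 1** (Lower bound for every mtry). *Assume (B1)–(B3), $\gamma<\bar\kappa$, and*
$$0<b<\min\{a(1-\gamma/\bar\kappa),\,1\}.$$
*Then $\mathbb P(\tau\le n^b)=O(n^{-\delta})$, uniformly over $1\le m\le p$. Consequently, every forest of $B=n^{o(1)}$ such trees, pruned in any way to depth at most $n^b$, satisfies*
$$\mathcal L(\hat\mu)\ge\mathcal L_0-o_{\mathbb P}(1).$$

**Proof.** Choose $\gamma_1>\gamma$ and $\zeta>\gamma_1/\bar\kappa$ with $b<a(1-\zeta)$. If $m<\ell^2p^\zeta$, an active coordinate is a candidate at one of the first $D$ nodes with probability at most $sDm/p=O(n^{-\delta})$.

Otherwise, apply Lemma 1 to the large nodes of the shadow path. For small $\xi$, all their interior active cuts have gain below $\gamma_1L$. By Lemma 3, none of these cuts wins. Lemma 2 excludes every other active cut.

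For the forest, the set of points whose path meets an active cut in some tree has expected volume $O(Bn^{-\delta})=o(1)$. Membership in its complement depends only on the inactive coordinates, and so does the prediction there. Integrating first over $x_S$ proves the loss bound. $\square$

#### 2.2.4. A Matching Upper Bound

In this subsection, $w_i\equiv1$ and $m=p$. Fix $1<\gamma_1<\gamma_2$ and $b_1\in(0,1)$ with $a(1-\gamma_1/\kappa)<b_1$. Put $k_0=\lceil\ell^8\rceil$ and $K=\lceil\ell^{10}\rceil$, and fix an integer $r>a/(1-b_1)$.

A cut is *short* if one side has at most $k_0$ observations. The *peeling path* starts at the root and repeatedly takes the best short inactive cut, removing its small side. It stops when no such cut has gain at least $\gamma_2L$.

A *direction* is the increasing or decreasing order of an inactive column. Its *layer* consists of its first $K$ observations. Let $\mathcal G$ be generated by the responses, the ordered layers and the priorities.

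**Lemma 4** (Exhaustion of short cuts). *On an event in $\mathcal G$ whose probability tends to one, the peeling path is determined by $\mathcal G$ and has the following properties.*

1. *It uses at most $n^{b_1}$ directions, each at most $\ell$ times, and removes observations only from their layers.*
2. *At each node, the observations missing from any layer form an initial segment together with at most $r$ others.*
3. *If $\gamma_1>\kappa$, it makes no cut.*

**Proof.** A *block* is a nonempty set of at most $k_0$ positions, obtained from an interval in a layer by deleting at most $r$ positions. Each direction has $O(K^{r+2})$ blocks. A block of size $k$ and mean response $u$ is *extreme* if its responses are at most $C\ell$ and $k\,d(u,\mu)\ge\gamma_1L$.

We have $d(u,\mu)\le C(u-\mu)^2$ and $I(u)\ge c\min\{(u-\mu)^2,|u-\mu|\}$. An extreme block therefore satisfies
$$kI(u)\ge z:=\max\{\gamma_1L/\kappa,\;c\sqrt L\}.$$
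Unconditionally, the responses in any direction are i.i.d. On values at most $C\ell$, their mass function is within a factor $1+O(\varepsilon\ell)$ of that of $\mathrm{NB}(\mu,\theta)$. By Chernoff's bound, a given block is extreme with probability at most $3e^{-z}$.

Call a direction *marked* if it contains an extreme block. Three statements hold with probability tending to one.

- At most $n^{b_1}$ directions are marked, and none is marked if $\gamma_1>\kappa$. Indeed, their expected number is $O(pK^{r+2}e^{-z})$.
- No direction has more than $\ell$ disjoint extreme blocks. By independence, the failure probability is at most $2p(CK^{r+2}e^{-z})^{\ell}$.
- Each layer shares at most $r$ observations with the union of the other marked layers. Given the responses, the columns are independent, and the two layers of one column are disjoint. The probability that the first statement holds and this one fails is thus at most $2p(K^2n^{b_1-1})^{r+1}$.

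On this event, we show by induction that each removed set is an extreme block. If this has held so far, at most $Kn^{b_1}$ observations have been removed. Hence the current mean is $\mu+O(n^{-\delta})$.

In any direction, the cuts already made in that direction have exhausted an initial segment of length at most $\ell k_0+r$. At most $r$ further members of its layer are missing. The small side of any short cut is therefore a block. If it has size $k$ and mean $u$, its gain is $k\,d(u,\mu)+o(1)$, because $k$ and $u$ are polylogarithmic. A gain of at least $\gamma_2L$ makes the block extreme.

This completes the induction. Every choice was determined by $\mathcal G$, and the three statements give the conclusions. $\square$

**Lemma 5** (Other noise cuts). *With probability tending to one, every inactive cut that is not short has gain below $\gamma_2L$, at every node of the peeling path. At the root, no condition involving $b_1$ is needed.*

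**Proof.** Work on the event of Lemma 4. Let $A$ be a node and $R$ the removed set, so that $|R|\le n^{1-\delta}$. At the root, $R$ is empty and that lemma is unnecessary.

In a suitable direction, one side of the cut is $J\cap A$, where $J$ is the interval of positions $(k',k]$. Here $k'\le K$ ends the removed initial segment, $k\le n/2$, and $|J|>k_0$. Put
$$\chi_i=\mathbf 1\{i\in J\}-|J|/n,\qquad v=|J|(1-|J|/n).$$
Since $\sum_{i\le n}\chi_i=0$,
$$U=\sum_{i\le n}(Y_i-\mu)\chi_i-\sum_{i\in R}(Y_i-\bar y_A)\chi_i . \tag{5}$$

The responses have mean $\mu$, variance $\sigma^2+o(1)$, and uniformly exponential tails. By Bernstein's inequality, the first sum exceeds $\sqrt{2\gamma_1\sigma^2vL}$ in absolute value with probability at most $p^{-\gamma_1+o(1)}$.

Take a union bound over all directions, all $k'\le K$, and lengths on a geometric grid of ratio $1+\ell^{-2}$. There are $p^{1+o(1)}$ choices. A second application of Bernstein's inequality bounds every error from rounding the length by $O(\sqrt{|J|/\ell}+\ell)=o(\sqrt v)$.

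For the second sum, condition on $\mathcal G$, and let $\varphi_i$ be either 1 or $Y_i-\bar y_A$. The part of $J$ inside the layer contains at most $r$ members of $R$. The rest of $J$ is a uniform sample of size $(k-K)_+$ from the $n-2K$ observations outside that column's layers. Bernstein's inequality remains valid for sampling without replacement, by Theorem 4 of [18]. Uniformly over nodes, directions and intervals, it gives
$$\Big|\sum_{i\in R}\varphi_i\chi_i\Big|\le C\Big(\ell\sqrt{\frac{|J||R|\ell}{n}}+\ell^2+\frac{K\ell(|R|+|J|)}n\Big)=o(\sqrt v).$$
The last term in parentheses accounts for the conditional mean.

The two sides therefore have sizes $(1+o(1))|J|$ and $(1+o(1))(n-|J|)$. Equations (1) and (5) give $\Delta\le(\gamma_1+o(1))L$. $\square$

**Theorem 2** (Upper bound). *Assume (B1)–(B3), and grow a full-sample tree with $m=p$.*

1. *If $\gamma>\kappa$, then $\mathbb P(\tau=0)\to1$.*
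2. *If $1<\gamma\le\kappa$ and $a(1-\gamma/\kappa)<b<1$, then $\mathbb P(\tau\le n^b)\to1$.*
3. *If the algorithm is modified to forbid short cuts, then $\mathbb P(\tau=0)\to1$ for every $\gamma>1$ and every criterion considered here.*

**Proof.** Choose $1<\gamma_1<\gamma_2<\gamma$. In part 1, take $\gamma_1>\kappa$. In part 2, take $\gamma_1$ close enough to $\gamma$ to allow $b_1<b$.

By Lemma 4, all nodes of the peeling path are typical and contain $(1-o(1))n$ observations. The path does not use the active columns. Lemma 1 and (B3) thus provide an active cut with gain above $\gamma_2L$ at each node.

By Lemma 5, the cut actually chosen is either active or the next cut of the peeling path. An active cut therefore occurs after at most $\ell n^{b_1}$ steps, and immediately in part 1.

W.h.p., each layer lies within $2K/n$ of the corresponding face of the cube. The removed regions then have total volume at most $2Kn^{b_1-1}\to0$. Hence the test point reaches the active cut with probability tending to one. Part 3 follows from Lemmas 1 and 5 at the root. $\square$

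**Corollary 1** (Exact depth exponent). *Assume (B1)–(B3), $1<\gamma<\kappa$ and $a(1-\gamma/\kappa)<1$. For the full-sample tree with $m=p$,*
$$\frac{\log\tau}{\log p}\longrightarrow1-\frac\gamma\kappa\quad\text{in probability}.$$
*No choice of $m$ gives a smaller exponent.*

For example, take Poisson counts with $\mu=5$, $p=n$ and $\gamma=1.5$. The Poisson deviance finds the signal at the root. The NB deviance with $\vartheta=1$ has $\kappa=1.2\log6\approx2.15$, and its depth exponent is about $0.30$.

### 2.3. What Does a Global Dispersion Cost?

#### 2.3.1. Sample Size

By (B3), $\gamma=n/n^*$, where $n^*=2V(\mu)\log p/\varepsilon^2$. For a step signal, $n^*$ is the information limit.

**Corollary 2** (Exact relative sample size). *Assume (B1)–(B3) with $h=\operatorname{sign}(x_j-1/2)$ and $j$ unknown.*

1. *If $\gamma<1$, the probability that any procedure identifies $j$, averaged over $j$, tends to zero.*
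2. *If $\gamma<\kappa$, every forest of $n^{o(1)}$ trees of depth $n^{o(1)}$ has loss at least $\mathcal L_0-o_{\mathbb P}(1)$, for every $m$. Under the bootstrap, this holds for every fixed $\gamma$.*
3. *If $\gamma>\kappa$, the full-sample tree with $m=p$ and one cut identifies $j$ with probability tending to one and has loss $o_{\mathbb P}(1)$.*

**Proof.** Let $\mathbb P_j$ be the model and $\mathbb P_*$ the model with constant mean $\mu$. Under $\mathbb P_j$, their log-likelihood ratio has mean $(\gamma+o(1))L$ and variance $O(L)$. For $\gamma<\gamma'<1$, Chebyshev's inequality gives
$$\mathbb P_j(\hat j=j)\le o(1)+p^{\gamma'}\mathbb P_*(\hat j=j).$$
Averaging over $j$ proves part 1. Part 2 follows from Theorem 1.

In part 3, the root cut is active by Theorem 2 and is not an edge cut by Lemma 2. The function $H_j(t)^2/(t(1-t))$ has its unique maximum at $1/2$. By Lemma 1, the threshold tends to $1/2$. Equation (3) and $\bar Y=\mu+O_{\mathbb P}(n^{-1/2})$ show that the leaf means are $\mu\pm\varepsilon+o_{\mathbb P}(\varepsilon)$. $\square$

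#### 2.3.2. The Intercept-Only Estimate

**Remark 1** (Estimated dispersion). Suppose $\hat\vartheta$ depends only on the responses and on independent data, and converges in probability to $\vartheta\in(0,\infty)$. All gains are then changed by a uniform factor $1+o(1)$, outside an event of vanishing probability that is common to all trees. Conditioning on $\hat\vartheta$ along with the responses preserves every independence used above. The results therefore remain valid, with $o(1)$ replacing $O(n^{-\delta})$ in Theorem 1.

Suppose now that the sample is one of two strata. The other contains $n$ independent $\mathrm{NB}(\mu',\theta)$ responses, with $\mu'\ne\mu$. Let $\hat\vartheta$ be the intercept-only maximum likelihood estimate from the pooled responses. Trees are grown with this value in the first stratum, as they would be once a split had separated the strata.

**Proposition 2** (Unbounded cost of pooling). *The estimate $\hat\vartheta$ converges in probability to some $\vartheta^*\in(0,\theta)$. Its cost in the first stratum is*
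$$\kappa=\frac{\psi(\mu/\vartheta^*)}{\psi(\mu/\theta)}>1,$$
*and $\kappa\to\infty$ as $\mu'\to\infty$.*

**Proof.** We use the following known result [19,20]. If the sample variance, with divisor equal to the sample size, exceeds the sample mean, then the NB profile score has exactly one zero, which is the maximum likelihood estimate. Here that condition holds with probability tending to one.

Let $Y$ follow the limiting pooled law, with mean $\bar\mu=(\mu+\mu')/2$ and probability generating function $G$. The average profile score converges pointwise in probability to the analytic function
$$g(\vartheta)=\mathbb E\sum_{k=0}^{Y-1}\frac1{\vartheta+k}-\log(1+\bar\mu/\vartheta).$$
Let $G_{u,\vartheta}(z)=(1+u(1-z)/\vartheta)^{-\vartheta}$. The sum equals $\int_0^1z^{\vartheta-1}(1-z^Y)/(1-z)\,dz$, and the score has mean zero under $\mathrm{NB}(\bar\mu,\vartheta)$. Hence
$$g(\vartheta)=\int_0^1z^{\vartheta-1}\,\frac{G_{\bar\mu,\vartheta}(z)-G(z)}{1-z}\,dz .$$

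If $\theta<\infty$, strict convexity in $u$ gives $G>G_{\bar\mu,\theta}$ on $(0,1)$, so $g(\theta)<0$. If $\theta=\infty$, then $\vartheta^2g(\vartheta)\to(\bar\mu-\operatorname{Var}Y)/2<0$ as $\vartheta\to\infty$. Also, $g(\vartheta)\to\infty$ as $\vartheta\to0$.

Thus $\vartheta^*=\inf\{\vartheta:g(\vartheta)<0\}$ lies in $(0,\theta)$. There are points arbitrarily close on its right where $g<0$. By analyticity, there are points arbitrarily close on its left where $g>0$. These points trap the unique zero of the sample score, which proves convergence.

Finally, the sum in $g$ is at most $1/\vartheta+\log(1+Y/\vartheta)$. For fixed $\vartheta$, Jensen's inequality within each stratum gives $g(\vartheta)\le-\tfrac12\log\mu'+O(1)$ as $\mu'\to\infty$. Hence $\vartheta^*\to0$, and Proposition 1 completes the proof. $\square$

## 3. Discussion of Results

These results identify a precise sense in which the dominance claim of [1] is true. For a step signal, the correctly specified deviance attains the information limit, including its constant. Among the criteria studied, it is the only one whose shallow forests do so. The advantage comes from cuts that isolate polylogarithmically many observations, where a quadratic expansion fails.

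The advantage has two limits. It disappears at this order when short cuts are forbidden, by part 3 of Theorem 2. The bootstrap also removes the optimality of the correct deviance, because a large count with a large multiplicity gives a gain that no constant multiple of its log-improbability bounds. In addition, the balance condition (A6) of [1] is not a property of the unconstrained algorithm in this model. In Corollary 1, polynomially many successive cuts are short.

Proposition 2 shows that a global dispersion can be costly even when the true dispersion is constant. A difference between strata is absorbed into the estimate, which then obscures a weaker effect within a stratum. This does not conflict with consistency statements for a fixed signal.

## 4. Conclusions

Under (B1)–(B3), the explicit constant $\kappa$ measures the cost of a count splitting criterion. It gives the signal threshold for full-sample trees of subpolynomial depth. In the range of Corollary 1, it also gives the exact exponent of the depth needed below that threshold.

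The results are asymptotic and assume independent uniform predictors. The loss bound does not cover trees deeper than those in Theorem 1 or forests with polynomially many trees. These cases, and the precise growth of the required sample size when $\bar\kappa=\infty$, are not settled here.
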